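# Scheduling Momentum Without Losing Convergence: From Quadratic to Convex Objectives

Claude

*Autonomous unpublished manuscript*

This article asks how much momentum an optimizer can carry if it must converge under *every* schedule. Multistage quasi-hyperbolic momentum (QHM), as tuned by Sun, Yang, Xun, and Zhang, varies the learning rate $\alpha$ and the momentum parameter $\beta$ while holding the instant discount factor $\nu$ at $1/2$. We call $\nu$ *safe* if no admissible schedule of $\alpha\le 1/L$ and $\beta\in[0,1]$ prevents convergence. On quadratics, the threshold is exactly $1/2$. On smooth strongly convex objectives with condition number $\kappa$, we prove that it is

$$\Theta\left(\sqrt{\frac{\log\log\kappa}{\log\kappa}}\right).$$

***Below* the threshold:** Every schedule converges, with no monotonicity assumption and no relation between $\alpha$ and $\beta$. The proof is a recursion across time scales for the quadratic variation of the gradient sequence.

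***Above* the threshold:** A periodic schedule of either $\alpha$ alone or $\beta$ alone traps QHM away from the minimizer, even with arbitrarily small learning rates. For $\nu=1/2$, this happens in three dimensions.

The iterated logarithm depends on holding $\nu$ constant. If $\nu$ may be lowered from time to time, failure already occurs at order $1/\sqrt{\log\kappa}$.

Additional Key Words and Phrases: Hyperparameter scheduling, multistage QHM, switched systems, quadratic variation

## 1 INTRODUCTION

Consider minimizing a risk function over a finite-dimensional Euclidean space:

$$\min_\theta \mathcal R(\theta).$$

**Quasi-hyperbolic momentum** (**QHM**) [8] moves along a weighted average of the current gradient and a buffer of past gradients. The learning rate $\alpha$ sets the length of the move, $\beta$ sets the memory of the buffer, and $\nu$ is the weight of the buffer. Sun et al. [15] formulate a multistage version in which each stage has its own hyperparameters. Guided by a PAC-Bayesian bound, they recommend scheduling $\alpha$ and $\beta$ and fixing $\nu=1/2$.

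### 1.1 Motivation

The multistage algorithm accepts arbitrary schedules, but its convergence theorem [15, Theorem 4] requires $\alpha\beta\nu/(1-\beta)$ to be the same in all stages. A warm restart, a cyclical learning rate, or a tuner that adjusts $\alpha$ and $\beta$ separately breaks this relation. Since $\nu$ is the hyperparameter that stays fixed, we ask:

*For which fixed $\nu$ does QHM converge no matter how $\alpha$ and $\beta$ are scheduled?*

Two natural approaches do not give the answer.

- **The quadratic model** used for tuning in [15] predicts the threshold $1/2$ at every condition number (Proposition 1). We show that no positive constant works for all strongly convex risks.
- **A perturbation argument** treats the buffer as an error no larger than the past gradients. It would apply equally to time-varying weights $\nu_k\le\nu$, and we show that those fail at a strictly smaller order.

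### 1.2 Contribution

(1) For small $\nu$, every schedule converges if $\ln\kappa\le c\nu^{-2}\ln(1/\nu)$ (Theorem 1). The guarantee is dimension-free and includes a rate.

(2) Some periodic schedule fails if $\ln\kappa\ge C\nu^{-2}\ln(1/\nu)$ (Theorem 2). Thus the condition number at which $\nu$ stops being safe is $(1/\nu)^{\Theta(1/\nu^2)}$ as $\nu\to0$.

(3) If the weight may vary within $[0,\nu]$, failure occurs once $\ln\kappa\ge C\nu^{-2}$ (Theorem 3).

To our knowledge, earlier guarantees for scheduled QHM all restrict how the hyperparameters evolve, and the threshold for unrestricted schedules has not been determined.

### 1.3 Article Organization

Section 2 gives the definitions and two elementary cases. Section 3 presents the tools behind the convergence proof. Sections 4, 5, and 6 prove the three theorems. Section 7 discusses earlier work, and Section 8 concludes. The lemmas are proved in Section A.

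## 2 BACKGROUND

### 2.1 Scheduled Quasi-hyperbolic Momentum

Throughout, $\mathcal R$ is $\mu$-strongly convex with an $L$-Lipschitz gradient, $\kappa=L/\mu$, and $g_k=\nabla\mathcal R(\theta_k)$. Given $\theta_0$ and an initial buffer $d_{-1}$, QHM iterates

$$d_k=(1-\beta_k)g_k+\beta_kd_{k-1},\qquad \theta_{k+1}=\theta_k-\alpha_k[(1-\nu)g_k+\nu d_k].\tag{1}$$

The buffer is carried across stages and is not zeroed. Gradients are exact except in Corollary 4.1. For $\nu<1$, we write

$$\rho=\frac{\nu}{1-\nu},\qquad h_k=(1-\nu)\alpha_k,\qquad v_k=g_k+\rho d_k,\qquad \theta_{k+1}=\theta_k-h_kv_k.$$

**Definition 1.** A schedule is *admissible* if $0<\alpha_k\le1/L$, $0\le\beta_k\le1$, and $\sum_k\alpha_k=\sum_k(1-\beta_k)=\infty$. A value $\nu$ is *safe at $\kappa$* if $g_k\to0$ for every risk with $L/\mu\le\kappa$ in every dimension, every initialization, and every admissible schedule.

The two divergent sums only exclude schedules that stop moving or stop forgetting.

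### 2.2 Two Elementary Cases

First, any constant choice with $\alpha\le1/L$ and $\beta<1$ converges, by a standard Lyapunov argument. Smoothness gives

$$\mathcal R(\theta_{k+1})-\mathcal R(\theta_k)\le\frac\alpha2\big(\nu^2\|d_k-g_k\|^2-\|g_k\|^2\big),$$

and the buffer update gives

$$\frac{\beta}{1-\beta}\big(\|d_k\|^2-\|d_{k-1}\|^2\big)\le\beta\|g_k\|^2-\|d_k-g_k\|^2.$$

So $\mathcal R(\theta_k)+\frac{\alpha\nu^2\beta}{2(1-\beta)}\|d_{k-1}\|^2$ drops by at least $\frac\alpha2(1-\nu^2\beta)\|g_k\|^2$ per step. The failures below are therefore caused by scheduling alone.

**Proposition 1 (Quadratic Risks).** *On strongly convex quadratics, every admissible schedule converges if $\nu<1/2$. If $1/2<\nu\le1$, some admissible schedule diverges.*

*Proof.* Along a Hessian eigenvector with eigenvalue $\lambda$, we have $g_{k+1}=(1-h_k\lambda)g_k-h_k\lambda\rho d_k$. If $\rho<1$, then $\max(|g_k|,|d_{k-1}|)$ is non-increasing. The two divergent sums give $\limsup|g_k|\le\rho\limsup|d_k|\le\rho\limsup|g_k|$, so $g_k\to0$.

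If $\nu>1/2$, take $\alpha=1/L$ and one step with $\beta=0$, followed by $T$ steps with $\beta=1$. This multiplies the gradient by a factor tending to $-\rho<-1$ as $T\to\infty$ (to $-\infty$ if $\nu=1$). Repeat this block. □

## 3 LOGICAL FRAMEWORK: HOW TO CONTROL AN ARBITRARY SCHEDULE?

A *family* is a finite collection of integer intervals $[a,b]$, $a<b$, with disjoint interiors. The quadratic variation of a sequence $x$ is

$$\mathcal V(x)=\sup_{\text{families}}\ \sum_{[a,b]}\|x_b-x_a\|^2.$$

Its square root is a seminorm, and $\mathcal V(x)\le4\sum_j\|x_j\|^2$. We put $g_{-1}=d_{-1}$ and aim to bound $V=\mathcal V((g_k)_{k\ge-1})$. The symbol $\lesssim$ hides absolute constants only.

### 3.1 An Energy Inequality

For $0\le s\le k$, define

$$E_k=(1+\rho)\|g_k\|^2-\rho\|g_k-d_{k-1}\|^2,\qquad Q_{s,k}=\|g_s-d_{s-1}\|^2-\|g_s-d_k\|^2.$$

The next lemma says that later gradients stay near $g_s$ on average, unless the energy $E$ falls or the buffer moves toward $g_s$.

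**Lemma 1.** *Suppose $0<h_k\le1/L$. For all $0\le s\le t$,*

$$\sum_{k=s}^th_k\|g_k-g_s\|^2\le\sum_{k=s}^th_k\big(E_s-E_{k+1}+\rho Q_{s,k}\big).\tag{2}$$

*Moreover, $D_k=E_k-E_{k+1}+\rho Q_{k,k}$ satisfies*

$$D_k\ge\max\left\{\frac{\|g_{k+1}-g_k\|^2}{Lh_k},\ \mu h_k\|v_k\|^2\right\}.\tag{3}$$

### 3.2 The Buffer as a Stale Gradient

Mitliagkas et al. [10] observed that random staleness averages to momentum, and Sun et al. [15] use this to study asynchronous SGD. We use the correspondence in reverse, writing the buffer as the expectation of a randomly stale gradient.

For $S\subseteq\{0,1,\dots\}$, define $V[S]$ like $V$, but using only intervals with at least one endpoint in $S$.

**Lemma 2.** *We have $\mathcal V((d_k)_{k\ge-1})\le V$, and $\|g_s-d_{s-1}\|^2\le V[S]$ for $s\in S$. If $s_1\le k_1<s_2\le k_2<\cdots$ and every $s_i\in S$, then*

$$\sum_i(Q_{s_i,k_i})_+\le4V[S].$$

### 3.3 From Separated to Adjacent Increments

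Inequality (2) looks only forward in time. It compares two gradients through their common future, so it controls an increment over $[a,b]$ by the energy spent on the *double* $[a,2b-a]$. The next lemma bounds the cost of overlapping doubles.

**Lemma 3.** *Suppose a sequence $G$ satisfies $\sum\|G_b-G_a\|^2\le\Omega$ for every family whose doubles are pairwise disjoint. Then, for every integer $n\ge1$ and every family with lengths at most $2^{n^2}$,*

$$\sum\|G_b-G_a\|^2\le114\,n\,\Omega.$$

### 3.4 Roadmap

At any time resolution, the buffer injects energy of at most order $\rho$ times the variation seen at that resolution. By Lemma 3, this energy generates variation over the next $n^2$ dyadic scales at a cost of a factor $n$. Taking $n$ of order $1/\rho$, we pass through order $\rho^{-2}$ scales while losing only a constant factor.

Fluctuations finer than the current resolution also enter the buffer, but they contribute only $O(\rho V)$ beyond the initial data. We can therefore repeat the step order $\ln(1/\rho)$ times before the accumulated constant reaches $1/\rho$. This covers order $\rho^{-2}\ln(1/\rho)$ scales, while there are $\log_2\kappa$ scales between $1/L$ and $1/\mu$.

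## 4 WHEN IS EVERY SCHEDULE SAFE?

Let $B_k=\|g_k\|^2+\|d_{k-1}\|^2$. Divide the steps into consecutive *rounds*, ending each as soon as $\sum\alpha_k\ge1/\mu$ and $\prod\beta_k\le1/2$ over the round. An admissible schedule has infinitely many rounds. Let $N_k$ be the number completed before step $k$.

**Theorem 1.** *There are absolute constants $c,\nu_0>0$ with the following property. If $0<\nu\le\nu_0$ and $\ln\kappa\le c\nu^{-2}\ln(1/\nu)$, then $\nu$ is safe at $\kappa$. More precisely, every admissible schedule satisfies*

$$V\le\frac{2B_0}{\nu^2},\qquad B_k\le\frac{10}{\nu^2}\,2^{-\lfloor N_k/P\rfloor}B_0,\qquad P=\lceil712/\nu^2\rceil.\tag{4}$$

*Remark 4.1 (Adaptive Schedules).* The theorem holds for each trajectory separately. It therefore covers hyperparameters chosen after observing the iterates.

*Proof.* Take $\nu_0\le1/2$, so that $\nu\le\rho\le\min(1,2\nu)$. A given family involves finitely many iterates. After the last of them, replace the schedule by $\beta_k=1$ and $h_k=1/L$. The tail is then gradient descent on $\mathcal R$ plus a linear function, which converges geometrically. Hence it suffices to prove the first bound in (4) when $V<\infty$ and $\sum h_k=\infty$. Put

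$$Z=\rho V+B_0.$$

**Step 1: The total energy budget.** We have $E_0\le2B_0$. Lemma 2 gives $E_k\ge-\rho V$ and $\sum_k(Q_{k,k})_+\le4V$. Since $E_{k+1}-E_k=\rho Q_{k,k}-D_k$ and $D_k\ge0$, telescoping gives

$$\sum_kD_k\lesssim Z,\qquad\sum_k(E_k-E_{k+1})_+\lesssim Z.\tag{5}$$

**Step 2: Cells and anchors.** Fix an integer $n\ge2$, to be chosen later, and let $K=2^{n^2-1}$. Divide the steps greedily into level-0 *cells* whose durations $\sum h_k$ lie in $[1/L,2/L]$. A level-$(r+1)$ cell is a union of $K$ consecutive level-$r$ cells. Level-$r$ durations thus lie in $[H,2H]$, where $H=K^r/L$.

At a given level, let cell $j\ge0$ consist of the steps $c_j\le k<c_{j+1}$. Define:

- the *anchor* $s_j$, the earliest minimizer of $E_s$ over $c_j<s\le c_{j+1}$;
- $G_j=g_{s_j}$ and $\bar E_j=E_{s_j}$;
- $\bar g_j$, the $h_k$-weighted mean of $g_k$ over the steps of the cell;
- $O_j$, the diameter of $\{g_k:c_j\le k\le c_{j+1}\}$, with $g_{-1}$ included when $j=0$.

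Let $S_r$ be the set of level-$r$ anchors, and let $V_r=\mathcal V(G)$ at that level. Note that $S_{r+1}\subseteq S_r$.

For $c_j\le s\le c_{j+1}$, apply (2) with $t=c_{j+2}-1$. Jensen's inequality gives

$$\|\bar g_{j+1}-g_s\|^2\le4\max_{s\le k<c_{j+2}}\big(E_s-E_{k+1}+\rho Q_{s,k}\big).$$

For each $j$, choose the pair $(s,k)$ that maximizes the right side. The intervals $[s,k]$ are disjoint for $j$ of equal parity. By (5), Lemma 2, and $\|g_{-1}-g_0\|^2\le2B_0$,

$$\sum_jO_j^2\lesssim Z\qquad\text{at every level.}\tag{6}$$

Next, assign an index $k$ to cell $j$ if $c_j<k\le c_{j+1}$, and assign $-1$ and $0$ to cell 0. In a family counted by $V[S_r]$, each cell receives endpoints from at most four intervals. Indeed, at most two intervals lie within the cell, because each must have its anchor as an endpoint, and at most two extend beyond it. Moving every endpoint to the anchor of its cell and using (6), we obtain

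$$V[S_r]\lesssim V_r+Z.\tag{7}$$

**Step 3: The energy budget at level $r$.** For $j<m$, let

$$Y(j,m)=\max_{s_j\le k<c_{m+1}}(Q_{s_j,k})_+ .$$

By Lemma 2, the sum of $Y(j,m)$ over pairwise disjoint intervals $[j,m]$ is at most $4V[S_r]$.

Every step $k$ of cell $i$ has $E_{k+1}\ge\bar E_i$. Use (2) with $s=s_j$ and $t=c_{j+2}-1$. Its left side is non-negative, and the energy terms from cell $j$ are non-positive. Therefore

$$\bar E_{j+1}-\bar E_j\le4\rho Y(j,j+1).$$

Also, $\bar E_0\le E_1\le E_0+\rho Q_{0,0}\le2B_0$, and $\bar E_j\ge-\rho V[S_r]$ by Lemma 2. The total decrease of $\bar E$ is at most its total increase plus $\bar E_0-\inf_j\bar E_j$, so

$$\sum_j(\bar E_j-\bar E_{j+1})_+\lesssim\rho V[S_r]+B_0.\tag{8}$$

Define $\omega(j,m)=\sum_{i=j}^{m-1}(\bar E_i-\bar E_{i+1})_++\rho Y(j,m)$. Now use (2) with $s=s_j$ and $t=c_{m+1}-1$. The total duration is at most $2H(m-j+1)\le4H(m-j)$, so

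$$\frac1{m-j}\sum_{i=j+1}^m\|\bar g_i-G_j\|^2\le4\omega(j,m).$$

For $a<b$ and $m=2b-a$, compare both $G_a$ and $G_b$ with $\bar g_i$, and average over $b<i\le m$. This gives

$$\|G_b-G_a\|^2\le16\omega(a,m)+8\omega(b,m).$$

By (7), (8), and the bound on sums of $Y$, the sequence $G$ satisfies the hypothesis of Lemma 3 with

$$\Omega\lesssim\rho V_r+\rho Z+B_0.$$

**Step 4: Moving up one level.** Take any family for the level-$r$ sequence. Split each interval at the first and last level-$(r+1)$ anchors that it contains, if there are any. The middle pieces contribute at most $V_{r+1}$. All other pieces form a family with lengths at most $2K=2^{n^2}$. By Lemma 3,

$$V_r\le3V_{r+1}+C_1n(\rho V_r+\rho Z+B_0)$$

for an absolute constant $C_1$. Choose $n=\lfloor1/(2C_1\rho)\rfloor$, which is at least 2 when $\nu_0$ is small. Since $V_r\le V<\infty$,

$$V_r\le6V_{r+1}+Z+B_0/\rho.\tag{9}$$

**Step 5: The finest and coarsest levels.** In a level-0 cell, (3) and Cauchy–Schwarz give $(\sum\|g_{k+1}-g_k\|)^2\le2\sum D_k$. Split any family for $g$ at level-0 anchors as in Step 4. Each remaining piece lies between consecutive anchors or before the first one. With (5), this yields

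$$V\lesssim V_0+Z.\tag{10}$$

Let $M=\lceil\ln\kappa/\ln K\rceil$. A level-$M$ cell has duration at least $1/\mu$. By (3), cell $j$ contains a step $k_j$ for which $\|v_{k_j}\|^2$ is at most the sum of $D_k$ over the cell. Write

$$G_j=(G_j-g_{k_j})+v_{k_j}-\rho d_{k_j}.$$

Applying (6), (5), and Lemma 2 to the three terms gives

$$V_M\lesssim Z+\rho^2V\lesssim Z.\tag{11}$$

Combining (9)–(11), we get $V\le C_26^M(\rho V+2B_0/\rho)$ for an absolute constant $C_2$. Since $\ln K\gtrsim\nu^{-2}$, a sufficiently small $c$ ensures $6^M\le6\nu^{-1/2}$. A sufficiently small $\nu_0$ then ensures $C_26^M\rho\le1/2$. Hence $V\le2B_0/\rho^2\le2B_0/\nu^2$.

**Step 6: The rate.** Return to the original schedule. For a round consisting of the steps $a\le k<b$, let $\eta^2$ be the sum of the squared diameters of $\{g_a,\dots,g_b\}$ and $\{d_{a-1},\dots,d_{b-1}\}$. By Lemma 2, these quantities sum to at most $2V$. So one of the first $P$ rounds has $\eta^2\le4B_0/(\nu^2P)$.

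In that round, $d_{b-1}-d_{a-1}=(1-\prod\beta_k)(w-d_{a-1})$ for a convex combination $w$ of its gradients. Thus $\|g_a-d_{a-1}\|\le3\eta$, and every search direction $(1-\nu)g_k+\nu d_k$ in the round lies within $4\eta$ of $g_a$. Strong convexity gives $\mu\|\theta_b-\theta_a\|\le\eta$, while $\sum\alpha_k\ge1/\mu$. It follows that $\|g_a\|\le5\eta$ and $\|d_{a-1}\|\le8\eta$, so

$$B_a\le89\eta^2\le B_0/2.$$

Restart the argument at $a$. After $j$ repetitions, we reach an index $a$ within the first $jP$ rounds with $B_a\le2^{-j}B_0$. The variation bound started at $a$ gives $B_k\le10\nu^{-2}B_a$ for all $k\ge a$. This proves (4). □

**Corollary 4.1 (Stochastic Gradients).** *Under the hypotheses of Theorem 1, suppose also that $\alpha_k\ge\alpha_{\min}>0$ and $\beta_k\le\beta_{\max}<1$. Run (1) from a fixed initialization with $g_k+\xi_k$ in place of $g_k$, where $\mathbb E\|\xi_k\|^2\le\sigma^2/b_k$ for batch sizes $b_k\ge1$. Then $\mathbb E\|g_k\|^2$ is bounded, and it tends to zero if $b_k\to\infty$.*

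*Proof.* Rounds now have bounded length. By (4), there is a $T$ such that $T$ noiseless steps, started at any time and state, halve $\sqrt{B_k}$. Each step is Lipschitz in the state and the noise, uniformly over the allowed hyperparameters. Hence

$$\sqrt{B_{k+T}}\le\frac12\sqrt{B_k}+A\sum_{i=k}^{k+T-1}\|\xi_i\|$$

for a finite constant $A$. Take $L^2$ norms and iterate. □

## 5 HOW DOES A SCHEDULE FAIL?

**Theorem 2.** *There is an absolute constant $C$ such that, for every $0<\nu\le1/2$, there is a risk with $\ln\kappa\le C\nu^{-2}\ln(1/\nu)$ and the following property. For every $\alpha\in(0,1/L]$, a periodic admissible schedule gives $\limsup\|g_k\|>0$ for $d_{-1}=0$ and all $\theta_0$ in a ball. The schedule can be chosen in either of two forms:*

*(i) the learning rate is constantly $\alpha$, and $\beta_k$ takes two values in $[0,1)$;*

*(ii) $\beta_k$ is a constant less than 1, and the learning rate takes two values in $(0,\alpha]$.*

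*Remark 5.1 (The Threshold).* The function $\nu^{-2}\ln(1/\nu)$ decreases on $(0,1)$. At $\nu=A\sqrt{\ln\ln\kappa/\ln\kappa}$, it is asymptotic to $\ln\kappa/(2A^2)$. By Theorems 1 and 2 and Proposition 1, there are therefore absolute constants $A_1,A_2>0$ such that, for large $\kappa$,

$$\nu\le A_1\sqrt{\frac{\ln\ln\kappa}{\ln\kappa}}\ \text{ is safe},\qquad \nu\ge A_2\sqrt{\frac{\ln\ln\kappa}{\ln\kappa}}\ \text{ is unsafe}.$$

The construction uses two moves. A *refresh* sets the buffer to the current gradient, and a *hold* is a step with $\beta=1$. A refresh followed by a hold is one step with $\beta=0$.

After each refresh, the gradient turns slowly into a new orthogonal direction and grows slightly. Once it has grown by a factor $1/\rho$, the buffer is strong enough to push the iterate back uphill to its starting point. The following conditions make such a path compatible with convexity.

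**Definition 2.** Let $\rho,\delta\in(0,1]$. A *loop with margin $\delta$* consists of:

- vectors $a_0,\dots,a_J$ of norm at most 1, with $a_0=-\rho a_J$;
- durations $t_1,\dots,t_J>0$ with sum at most 1;
- weights $\rho_1,\dots,\rho_J\in[0,\rho]$;
- a set of *refresh indices* in $\{0,\dots,J-1\}$.

Let $\pi(j)$ be the largest refresh index below $j$, or $J$ if there is none, and put $v_j=a_j+\rho_ja_{\pi(j)}$. We require:

(a) $\langle a_i-a_k,v_i\rangle\ge0$ for $1\le i<k\le J$.

(b) $\sum_{i=k+1}^jt_i\langle a_k-a_i,v_i\rangle\ge\delta$ for $0\le k<j\le J$, except when $k\ge1$ is a refresh index and $j=k+1$.

(c) At each refresh index $j\ge1$, we have $a_{j+1}=a_j$ and $t_{j+1}\langle a_{j+1}-a_k,v_{j+1}\rangle\ge\delta$ for all $k>j+1$.

**Lemma 4 (Realizing a Loop).** *Every loop with margin $\delta$ yields a risk on the same space, with $\kappa=1+(110J/\delta)^4$, that has the non-convergence property of Theorem 2. The schedule uses discount factors with $\nu_k/(1-\nu_k)\in\{\rho,\rho_1,\dots,\rho_J\}$.*

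*Proof of Theorem 2.* We build a loop with all $\rho_j=\rho$, and normalize its vectors at the end. Let

$$m=3+\left\lceil\frac4\rho\ln\frac1\rho\right\rceil,\qquad\lambda=\rho^{-1/m},\qquad n=\lceil20/\rho\rceil.$$

Then $1\le\lambda^2\le e^{\rho/2}\le1+\rho$. Define $q>0$ and $\varphi$, with $n\varphi\in[\pi/4,\pi/2)$, by

$$(1+\rho)q^n(\cos n\varphi,\sin n\varphi)=(\rho,\lambda).$$

We have $1/2\le q^{2n}\le1-\rho/4$. Consequently,

$$\varphi^2\le\frac{\rho}{8n}\le1-q\le\varphi,\qquad\cos\varphi-q\ge\varphi^2/2,\qquad\rho\le27\varphi.\tag{12}$$

Let $e_0,\dots,e_{m-1}$ be orthonormal, and put $e_m=-e_0$. For stages $0\le i<m$ and for $0\le l\le n$, set

$$v_{i,l}=\lambda^i(1+\rho)q^l\big(\cos(l\varphi)e_i+\sin(l\varphi)e_{i+1}\big),\qquad a_{i,l}=v_{i,l}-\rho\lambda^ie_i.$$

Then $a_{i,0}=\lambda^ie_i$ and $a_{i,n}=\lambda^{i+1}e_{i+1}$. Number the pairs lexicographically from $0$ to $J=m(n+1)-1$. The refresh indices are $(0,0)$ and $(i,n)$ for $i<m-1$. These choices give the velocities in Definition 2, and $a_J=-e_0/\rho=-a_0/\rho$.

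**Conditions (a) and (c).** Within a stage, $\|v_{i,l}\|\ge\lambda^i$, and the norm decreases by a factor $q$ per index. Thus, for $l<l'$,

$$\langle a_{i,l}-a_{i,l'},v_{i,l}\rangle\ge(1-q)\|v_{i,l}\|^2\ge\varphi^2.$$

A vector $a_k$ from a later stage has $e_i$-coordinate at most 0 and $e_{i+1}$-coordinate at most $\lambda^{i+1}$. This includes the last stage, whose $e_0$-coordinates are non-positive. Both coordinates of $v_{i,l}$ are non-negative, so $\langle a_k,v_{i,l}\rangle\le\langle a_{i,n},v_{i,l}\rangle$.

This proves (a). It also shows that the inner products in (c), where $l=0$, are at least $\varphi^2$.

**Condition (b).** If $p-1$ and $p$ both lie in stage $i$, then (12) gives

$$\langle a_{p-1}-a_p,v_p\rangle=\|v_{p-1}\|\|v_p\|(\cos\varphi-q)\ge\lambda^{2i}\varphi^2/2.$$

Across a stage boundary, the left side is zero. By (12), consecutive $a$'s and consecutive $v$'s within or entering stage $i$ differ by $O(\lambda^i\varphi)$.

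Suppose $k$ and $k+1$ lie in stage $i$. Telescoping and using $\lambda^2\le2$, we get, for $j>k$,

$$\langle a_k-a_j,v_j\rangle\ge-\sum_{p=k+1}^j\|a_{p-1}-a_p\|\|v_j-v_p\|\ge-C_3(j-k)^22^{j-k}\lambda^{2i}\varphi^2$$

with $C_3$ absolute. Take $t_j=\zeta^j$, where the absolute constant $\zeta\in(0,1/2]$ satisfies $C_3\sum_{p\ge2}p^22^p\zeta^{p-1}\le1/4$. The first term of the sum in (b) then dominates, and the sum is at least $t_{k+1}\varphi^2/4$. If $k$ ends a stage, then $a_k=a_{k+1}$, and its sum equals the one for $k+1$.

Finally, multiply all vectors by $\rho/3$, which makes $\|a_j\|\le1$. The result is a loop with margin $\delta=\rho^2\zeta^J\varphi^2/36$. Lemma 4 gives $\ln\kappa\lesssim J\lesssim\nu^{-2}\ln(1/\nu)$. □

At $\nu=1/2$, the dimension is $m=3$. This does not conflict with [15], whose schedule keeps $\alpha\beta/(1-\beta)$ constant.

## 6 SHOULD THE DISCOUNT FACTOR BE SCHEDULED TOO?

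Lowering $\nu$ brings QHM closer to gradient descent, so doing it occasionally might seem harmless. The next theorem shows that it can destroy convergence.

**Theorem 3.** *There is an absolute constant $C$ such that, for every $0<\nu\le1/2$, QHM fails to converge on some risk with $\ln\kappa\le C\nu^{-2}$ under a periodic admissible schedule with $\nu_k\in[0,\nu]$.*

*Remark 6.1 (Separation).* For small $\nu$, this risk satisfies the hypothesis of Theorem 1. The same schedule of $\alpha$ and $\beta$ therefore converges when every $\nu_k$ is raised to $\nu$.

*Proof.* We build a loop with no refresh indices. Let $e,e_1,e_2,\dots$ be orthonormal. Choose the smallest integer $m$ for which $R=\sqrt{m+24}\ge72/\rho$, and put $K=3m+1$ and $J=K+2$.

For $j\le K$, set $a_j=X_j-s_je$, where $X_0=0$, $s_0=12$, and $X_j=\gamma_jX_{j-1}+\eta_je_j$. With $y=p+24$ for $p\ge0$, the parameters are as follows.

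| $j$ | $s_j$ | $\rho_j$ | $\gamma_j$ | $\lVert X_j\rVert^2$ |
|---|---|---|---|---|
| $3p+1$ | 4 | 0 | 1 | $y$ |
| $3p+2$ | 2 | 0 | 1 | $y+3$ |
| $3p+3$ | 6 | $\rho/2$ | $1-8/y$ | $y-13/2$ |

In each row, $\gamma_j^2\|X_{j-1}\|^2$ is at most the required squared norm, so a suitable $\eta_j$ exists. Finish with

$$a_{K+1}=(X_K+Re)/3,\qquad a_{K+2}=12e/\rho,\qquad\rho_{K+1}=\rho_{K+2}=0.$$

Then $a_0=-\rho a_J$. The velocity is $v_j=X_j$ in the third row and $v_j=a_j$ otherwise.

**Condition (a).** For $1\le i<k\le K$,

$$\langle a_i-a_k,v_i\rangle=(1-\gamma_{i+1}\cdots\gamma_k)\|X_i\|^2+(s_k-s_i)\langle e,v_i\rangle.$$

The first term is non-negative, and the second is at least $-8$. The second is negative only if $i\in\{3p+1,3p+2\}$ and $k\ge3p+3$. In that case, the first is at least $(8/y)y=8$.

For $i\le K<k$, the inequality $\langle e,v_i\rangle\le0$ gives $\langle a_k,v_i\rangle\le\|X_i\|^2/3\le\langle a_i,v_i\rangle$. For $i=K+1$, the inner product in (a) is $2R^2/9-4R/\rho>0$.

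**Condition (b).** The quantity $\langle a_{j-1}-a_j,v_j\rangle$ equals 8 at $j=1$. After that, it equals $1/2$, $1$, and $3/2-24/y$ in the three rows. At the last two indices, it equals $R^2/9-4R/3$ and $(12/\rho)(R/3-12/\rho)$. All these values are at least $1/2$.

For $k<i\le K$, we have $\langle X_k,X_i\rangle\ge\|X_k\|^2-9(i-k)$ and $\|X_i\|^2\le\|X_k\|^2+24(i-k)$. The $e$-coordinate contributes at least $-8$ to $\langle a_k-a_i,v_i\rangle$, so this inner product is at least $-41(i-k)$. For $i>K$, it is at least $-8R^2$, because all vectors have norm at most $2R$.

Take $t_j=\zeta^jR^{-2(j-K)_+}$ with a sufficiently small absolute constant $\zeta>0$. Each sum in (b) is then at least $t_{k+1}/4$.

Condition (c) is empty. Dividing all vectors by $2R$ gives a loop with $J\lesssim\rho^{-2}$ and $\ln(1/\delta)\lesssim\rho^{-2}$. Lemma 4 completes the proof. □

## 7 RELATED WORK

### 7.1 Convergence Under Schedules

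Gitman et al. [1] prove convergence of QHM with diminishing learning rates when $\beta_k\to0$ or $\nu_k\beta_k\to1$. Liu et al. [7] analyze multistage heavy ball with $\alpha\beta/(1-\beta)$ constant, and Sun et al. [15] extend that approach to QHM. Imaizumi and Iiduka [4] allow growing batches and assume that either $\sum\nu_k\beta_k$ or $\sum\alpha_k^2/(1-\beta_k)$ is finite. Vidyasagar [16] allows all parameters to vary, with square-summable learning rates, momentum bounded away from 1, and a slow-variation condition.

These results cover non-convex stochastic problems, so ours do not subsume them. We assume strong convexity and remove their conditions on the evolution of the schedule.

### 7.2 Cycles and Switching

Lessard et al. [6] exhibit a heavy-ball cycle on a strongly convex function, and Goujaud et al. [2] use cycles to rule out acceleration. Pasechnyuk-Vilensky and Takáč [12] give thresholds for when stability on quadratics implies global convergence, in a family that includes QHM. These works concern constant parameters, whereas each parameter choice in Theorem 2 converges when used alone. Miller et al. [9] develop analysis and synthesis tools for switched optimization algorithms, with applications to time-varying delays.

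### 7.3 Proof Techniques

Comparing an iterate with all later iterates, as in Lemma 1, is familiar from last-iterate analysis [14, 17]. Separating long and short increments is standard in variational inequalities of harmonic analysis [5]. Lemma 4 builds a convex function from cyclically monotone data, following Rockafellar [13, Theorem 24.8]. Maxima of affine functions that reveal one new coordinate at a time, as in Theorem 3, also underlie the lower bounds of Harvey et al. [3].

## 8 CONCLUSIONS

For QHM with a fixed discount factor, the threshold for convergence under every schedule is $1/2$ on quadratics and $\Theta(\sqrt{\log\log\kappa/\log\kappa})$ on smooth strongly convex risks. Holding the discount factor constant is strictly more robust than merely bounding it.

The results determine the order of the threshold. The constants are not optimized and do not give a numerical tuning rule. The leading constant, the threshold in a fixed dimension, and the effect of zeroing the buffer between stages remain open.

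## A APPENDIX

### A.1 Proof of Lemma 1

Write $\Delta_k=g_{k+1}-g_k$. A convex function with an $L$-Lipschitz gradient satisfies [11, Theorem 2.1.5]

$$\mathcal R(x)\ge\mathcal R(y)+\langle\nabla\mathcal R(y),x-y\rangle+\frac1{2L}\|\nabla\mathcal R(x)-\nabla\mathcal R(y)\|^2.$$

Since $h_k\le1/L$, this gives $\mathcal R(\theta_k)-\mathcal R(\theta_{k+1})\ge h_k\langle g_{k+1},v_k\rangle+h_k\|\Delta_k\|^2/2$. Convexity at $\theta_s$ gives $\mathcal R(\theta_s)-\mathcal R(\theta_{t+1})\le\sum_{k=s}^th_k\langle g_s,v_k\rangle$. Therefore

$$\sum_{k=s}^th_k\big(2\langle g_{k+1}-g_s,v_k\rangle+\|\Delta_k\|^2\big)\le0.$$

The bracket equals $\|g_k-g_s\|^2+\|g_{k+1}+\rho d_k\|^2-\|g_s+\rho d_k\|^2$. The difference between $(1+\rho)\|g\|^2-\rho\|g-d\|^2$ and $\|g+\rho d\|^2$ does not depend on $g$. Hence

$$\|g_{k+1}+\rho d_k\|^2-\|g_s+\rho d_k\|^2=E_{k+1}-E_s-\rho Q_{s,k},$$

which proves (2).

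Taking $s=k$ in the last identity gives $D_k=-2\langle\Delta_k,v_k\rangle-\|\Delta_k\|^2$. Co-coercivity gives $-\langle\Delta_k,v_k\rangle\ge\|\Delta_k\|^2/(Lh_k)\ge\|\Delta_k\|^2$. Strong convexity gives $-\langle\Delta_k,v_k\rangle\ge\mu h_k\|v_k\|^2$. Together these prove (3). □

### A.2 Proof of Lemma 2

Fix the trajectory. Mark each index $k\ge0$ independently with probability $1-\beta_k$. Let $\tau(k)$ be the last marked index at or before $k$, or $-1$ if there is none. By induction, $d_k=\mathbb Eg_{\tau(k)}$. Since $\tau$ is non-decreasing, Jensen's inequality gives the first two claims.

Let $x=g_s-d_{s-1}$, and let $\chi$ indicate that $[s,k]$ contains a mark. The variable $\chi$ is independent of $\tau(s-1)$, so

$$d_k-d_{s-1}=\mathbb E[\chi(x+g_{\tau(k)}-g_s)].$$

Using $Q_{s,k}\le2\langle x,d_k-d_{s-1}\rangle$, then Jensen's inequality and independence again, we get

$$(Q_{s,k})_+\le\mathbb E\Big[\chi\big(3\|g_s-g_{\tau(s-1)}\|^2+\|g_{\tau(k)}-g_s\|^2\big)\Big].$$

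Fix the marks, and keep only those $i$ for which $[s_i,k_i]$ contains one. For two such indices $i<i'$, we have $\tau(s_{i'}-1)\ge s_i$. Thus the intervals $[\tau(s_i-1),s_i]$ form a family. So do the non-degenerate intervals $[s_i,\tau(k_i)]$. Each of these intervals has an endpoint in $S$, so the sum is at most $3V[S]+V[S]$. □

### A.3 Proof of Lemma 3

A finite collection of integer intervals that covers each integer at most $p$ times splits into $p$ subcollections of pairwise disjoint intervals. Hence a family whose doubles have overlap at most $p$ contributes at most $p\Omega$.

For each interval $[a,b]$ of the given family, set $a_0=a$ and $a_{i+1}=a_i+\lceil(b-a_i)/4\rceil$ for $i<3n$. Discard degenerate pieces. Since $(3/4)^3<1/2$, the remainder $[a_{3n},b]$ has length at most $2^{-n}(b-a)$.

**The pieces $[a_i,a_{i+1}]$.** Put $x_i=b-a_i\ge1$. If the double of this piece contains $b-y$, then $y\le x_i\le2y+3$. Thus $y\ge-1$, and $x_i$ lies between $\max(y,1)$ and $5\max(y,1)$. Since $x_{i+1}\le3x_i/4$, this happens for at most six values of $i$. Each integer belongs to at most three of the intervals $[a,b+1]$. The total overlap is therefore at most 18, and Cauchy–Schwarz gives

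$$\sum\|G_{a_{3n}}-G_a\|^2\le54n\Omega.$$

**The remainders.** Fix an integer $z$. At most two remainders have $z$ in their double with $z\le b$. For any other remainder whose double contains $z$, we have $1\le z-b\le2^{-n}(b-a)$. List the corresponding original intervals from right to left, with lengths $\ell_1,\ell_2,\dots$. Then $\ell_1\ge2^n$. Each interval lies between its successor and $z$, so $\ell_{p+1}\ge2^n\ell_p$. As all lengths are at most $2^{n^2}$, there are at most $n$ such intervals. The remainders therefore contribute at most $(n+2)\Omega$.

The full sum is at most $2(54n+n+2)\Omega\le114n\Omega$. □

### A.4 Proof of Lemma 4

**The risk.** Put $z_0=0$ and $F_0=0$, and define

$$z_j=z_{j-1}-t_jv_j,\qquad F_j=F_{j-1}-t_j\langle a_j,v_j\rangle,\qquad\ell_j(\theta)=F_j+\langle a_j,\theta-z_j\rangle.$$

Then $\|z_j\|\le2$, $\ell_j(z_{j-1})=F_{j-1}$, and

$$F_j-\ell_k(z_j)=\begin{cases}\sum_{i=k+1}^jt_i\langle a_k-a_i,v_i\rangle,&k<j,\\[2pt]\sum_{i=j+1}^kt_i\langle a_i-a_k,v_i\rangle,&k>j.\end{cases}$$

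Consider the convex, 2-Lipschitz function

$$F(\theta)=\max\{\ell_0(\theta)+\tfrac\delta4\|\theta\|,\ \ell_1(\theta),\dots,\ell_J(\theta)\}.$$

Conditions (a)–(c) give $F(z_j)=F_j$. By convexity, $F=\ell_j$ on the segment $[z_{j-1},z_j]$, so $a_j$ is a subgradient there.

If $j=J$ or $j\ge1$ is a refresh index, every piece different from $\ell_j$ lies at least $\delta/2$ below it at $z_j$. Hence $F=\ell_j$ on the ball of radius $\delta/6$ around such a $z_j$. Comparing $\ell_J-\ell_0$ at $z_J$ and at $0$ also gives $\langle a_J-a_0,z_J\rangle\ge\delta$, so $\|a_J\|\ge\delta/4$.

Let $\varepsilon=(\delta/(110J))^2$ and

$$\mathcal R(\theta)=\min_x\left\{F(x)+\frac{\|\theta-x\|^2}{2\varepsilon}\right\}+\frac\varepsilon2\|\theta\|^2.$$

By the standard properties of the Moreau envelope, we may take $\mu=\varepsilon$ and $L=\varepsilon+1/\varepsilon$, which gives the stated $\kappa$. Moreover,

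$$\nabla\mathcal R(\theta)=p+\varepsilon\theta,\qquad p\in\partial F(\theta-\varepsilon p),\qquad\|p\|\le2.$$

In particular, if $j=J$ or $j\ge1$ is a refresh index, then

$$\|\theta-z_j\|\le\delta/8\quad\Longrightarrow\quad\|\nabla\mathcal R(\theta)-a_j\|\le3\varepsilon.\tag{13}$$

We now describe one period, started anywhere in

$$\mathcal K=\{(\theta,d):\|\theta-z_J\|\le\delta/8,\ \|d\|\le2\}.$$

All holds use the learning rate $\alpha$, so their effective step sizes satisfy $h\le1/L\le\varepsilon$.

**The return.** Refresh, so that $\|d-a_J\|\le3\varepsilon$. Then hold with weight $\rho$. This is gradient descent on $\mathcal R+\rho\langle d,\cdot\rangle$, and it converges to the minimizer $\bar\theta$ uniformly over $\mathcal K$.

At $\bar\theta$, put $x=\bar\theta-\varepsilon p$. Stationarity gives $p-a_0=-\rho(d-a_J)-\varepsilon x-\varepsilon^2p$. Therefore

$$\tfrac\delta4\|x\|\le F(x)-\langle a_0,x\rangle\le\langle p-a_0,x\rangle\le5\varepsilon\|x\|.$$

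So $x=0$ and $\|\bar\theta\|\le2\varepsilon$. After a fixed, sufficiently large number of holds, we have $\|\theta\|\le3\varepsilon$ and $\|\nabla\mathcal R(\theta)-a_0\|\le4\varepsilon$.

**The segments.** For $j=1,\dots,J$, refresh if $j-1$ is a refresh index. Then hold with weight $\rho_j$ for $\lceil t_j/h\rceil$ steps, where $h=\alpha/(1+\rho_j)$.

At the $k$th of these steps, counting from zero, let $w=\theta-(z_{j-1}-khv_j)$. Assume inductively that $\|w\|\le1$ and $\|d-a_{\pi(j)}\|\le4\varepsilon$. The next error is

$$w'=w-h(p-a_j+\eta),\qquad\|\eta\|\le7\varepsilon.$$

Monotonicity of $\partial F$ gives $\langle p-a_j,w\rangle\ge\varepsilon\langle p-a_j,p\rangle\ge-6\varepsilon$. Thus

$$\|w'\|^2\le\|w\|^2+26h\varepsilon+16h^2\le\|w\|^2+42h\varepsilon.$$

The segment has total duration at most 2, and rounding moves its endpoint by at most $2\varepsilon$. It therefore adds at most $10\sqrt\varepsilon$ to the error. The accumulated error is at most $3\varepsilon+10J\sqrt\varepsilon\le\delta/10$. Together with (13), this maintains both inductive assumptions.

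One period thus maps the compact set $\mathcal K$ into its interior.

**The two forms of the schedule.** A period consists of finitely many continuous moves. It still maps $\mathcal K$ into $\mathcal K$ if each move is replaced by one that is sufficiently close, uniformly on the relevant bounded set.

For form (i), combine each refresh with the following hold into a step with $\beta=0$. In all other holds, replace $\beta=1$ by a value $\bar\beta<1$ close to 1.

For form (ii), use such a $\bar\beta$ in every step, and replace each refresh by $T$ steps with learning rate $\alpha'$. Choosing first $T$ large and then $\alpha'>0$ small approximates a refresh as closely as required.

Both schedules are periodic and admissible, and $\mathcal K$ contains a ball of initial points with zero buffer. By (13), the gradient norm at the start of every period is at least $\delta/4-3\varepsilon>0$. □
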